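# On Unbounded Step Sizes in the Relaxed Proximal Point Method: Counterexamples and Sharp Conditions for Weak Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed forward-backward method when the forward operator vanishes, so that the relaxations $\alpha_n$ range over $[0,2]$ and the step sizes $r_n$ may be unbounded. Among step sizes bounded away from zero, we prove that the condition $\sum_n\alpha_n(2-\alpha_n)=\infty$ guarantees weak convergence, for all maximal monotone operators with a zero, exactly when the step sizes are bounded. The negative half rests on a counterexample in $\ell^2$. For almost increasing step sizes, in particular for nondecreasing ones, we obtain a necessary and sufficient condition on the two parameter sequences for weak convergence under summable errors. An application to convex minimization is included.

## 1. Introduction

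Many problems of nonlinear analysis ask for a point $x$ of a Hilbert space $\mathscr H$ with $0\in Ax+Bx$, where $A$ is $\kappa$-inverse strongly monotone and $B$ is maximal monotone. With $J_r=(I+rB)^{-1}$, a standard method is the relaxed forward-backward iteration [1]

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_{r_n}(x_n-r_nAx_n)+e_n,\tag{1}$$

where $r_n\le2\kappa$ and the errors $e_n$ are summable in norm. Jiao and Wang [2, Theorem 7] let $\alpha_n$ approach either end of the interval $[0,4\kappa/(2\kappa+r_n)]$. Their conditions for weak convergence are

$$\sum_n|r_{n+1}-r_n|<\infty,\qquad \lim_nr_n>0,\qquad\sum_n\alpha_n\Big(\frac{4\kappa}{2\kappa+r_n}-\alpha_n\Big)=\infty.\tag{2}$$

We ask how far the first condition can be weakened. It restricts both the oscillation and the growth of the step sizes. Both restrictions can be tested when $A=0$, because $\kappa$ is then arbitrary. This is the case treated in the present paper. The iteration becomes

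$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_{r_n}x_n+e_n,\qquad\alpha_n\in[0,2],\quad r_n>0,\tag{3}$$

and for $\kappa=\infty$ the last condition in (2) reads $\sum_n\delta_n=\infty$, where

$$\delta_n:=\alpha_n(2-\alpha_n).$$

When $B$ has a zero, weak convergence of (3) is classical in three situations:

- $\alpha_n=1$ and $\sum_nr_n^2=\infty$ (Brézis and Lions [3], extending Rockafellar [4]);
- $0<\inf_n\alpha_n\le\sup_n\alpha_n<2$ and $\inf_nr_n>0$ (Eckstein and Bertsekas [5]);
- $\sum_n\delta_n=\infty$ and $r_n$ is constant (going back to Groetsch [6]).

They remain separate alternatives in the survey [7, Theorem 5.1]. Ouyang [8, Theorem 5.4] allows variable steps in the third, assuming $\sum_n|1-r_{n+1}/r_n|<\infty$. For fixed steps, Santamaria [9] has shown that a series condition of this type is exact for an extended Douglas-Rachford method. The well-known counterexamples in [10, 11] concern strong convergence only.

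The first two results suggest that large steps can do no harm, so that $\inf_nr_n>0$ and $\sum_n\delta_n=\infty$ ought to suffice. We show that they do not. Under these two conditions, bounded step sizes may oscillate arbitrarily, but every unbounded sequence of step sizes admits relaxations for which weak convergence fails (Corollary 13). Hence no nonsummable bound on $|r_{n+1}-r_n|$ can replace the summability condition for (3).

For almost increasing steps we find the exact condition on the two sequences (Theorem 12). For instance, take $0<\mu,\lambda<1$ and

$$\alpha_n=2-(n+1)^{-\mu},\qquad r_n=\exp(n^\lambda).\tag{4}$$

Then weak convergence holds for all maximal monotone operators with a zero if and only if $\mu+\lambda\le1$.

Section 2 collects notation and estimates. Section 3 proves the sufficient condition. Section 4 contains the counterexamples and the resulting characterizations. Section 5 treats convex minimization, where the threshold is different.

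## 2. Preliminary and Notation

All Hilbert spaces are real, "$\rightharpoonup$" stands for weak convergence, and $P_E$ is the projection onto a closed subspace $E$. We write $\Omega=B^{-1}(0)$. Intervals of indices consist of integers. We often use that $\delta_n\le1$, that $\alpha_n\le\delta_n$ if $\alpha_n\le1$, and that $2-\alpha_n\le\delta_n$ if $\alpha_n\ge1$.

**Lemma 1** (see [12]). *Every monotone set of pairs lies in the graph of a maximal monotone operator. If $B$ is maximal monotone, then:*

(i) *$I-J_r$ and $(1-\alpha)I+\alpha J_r$, $0\le\alpha\le2$, are nonexpansive;*

(ii) *$r\|x-J_sx\|\le s\|x-J_rx\|$ for $0<r\le s$;*

(iii) *if $z_j\rightharpoonup z$, $\inf_jt_j>0$ and $z_j-J_{t_j}z_j\to0$, then $z\in\Omega$.*

*Definition 2.* The parameters $(\alpha_n,r_n)$ are *admissible* if the sequence (3) converges weakly to a point of $\Omega$ for every Hilbert space, every maximal monotone $B$ with $\Omega\ne\emptyset$, every $x_0$, and all errors with $\sum_n\|e_n\|<\infty$. The sequence $(r_n)$ is *almost increasing* if there is $\Lambda\ge1$ such that $r_m\le\Lambda r_n$ whenever $m\le n$.

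Nondecreasing sequences are almost increasing, and so are sequences bounded above and away from zero.

**Lemma 3.** *Let $\Omega\neq\emptyset$ and $\sum_n\|e_n\|<\infty$ in (3). Put $y_n=J_{r_n}x_n$ and $d_n=x_n-y_n$. Then $(x_n)$ and $(d_n)$ are bounded, and for $z\in\Omega$,*

$$\sum_n\delta_n\|d_n\|^2<\infty,\qquad\sum_n\alpha_n\langle y_n-z,d_n\rangle<\infty,\tag{5}$$

*all terms being nonnegative. If all weak cluster points of $(x_n)$ lie in $\Omega$, then $(x_n)$ converges weakly.*

*Proof.* Since $d_n/r_n\in By_n$, we have $\langle y_n-z,d_n\rangle\ge0$. Moreover,

$$\|x_{n+1}-e_n-z\|^2=\|x_n-z\|^2-\delta_n\|d_n\|^2-2\alpha_n\langle y_n-z,d_n\rangle.$$

Thus $\lim_n\|x_n-z\|$ exists, and summation gives (5). Also $\|d_n\|\le\|x_n-z\|$. The last assertion is Opial's lemma. □

The next lemma compares residuals without reference to the variation of $(r_n)$. Its proof averages points of the graph of $B$, as in the transportation formula of [13]. A different auxiliary functional is used for a similar purpose, with fixed steps, in [9].

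**Lemma 4.** *Suppose that $r_k\le s$ for $m\le k<n$, and let $D=\sum_{k=m}^{n-1}\delta_kr_k^2/s^2$. Then the sequence (3) satisfies*

$$\|x_n-J_sx_n\|\le(2+e^{D/8})\|x_m-J_sx_m\|+\sum_{k=m}^{n-1}\|e_k\|.$$

*Proof.* Replacing $B$ by $sB$ and $r_k$ by $r_k/s$, we may take $s=1$. Let $(\tilde x_k)$ be the error-free sequence started at $\tilde x_m=2J_1x_m-x_m$. By Lemma 1(i), it suffices to prove

$$\|\tilde x_n-J_1\tilde x_n\|^2\le e^{D/4}\|x_m-J_1x_m\|^2.\tag{6}$$

We construct finitely supported probability measures on the pairs $(y,v)$ with $v\in By$, whose expectations satisfy $\mathbb E_k(y-v)=\tilde x_k$. Set $V_k=\mathbb E_k\langle y-\tilde x_k,v\rangle$. For $k=m$ take the point mass at $(J_1x_m,x_m-J_1x_m)$, so that $V_m=\|x_m-J_1x_m\|^2$.

Given $\mathbb E_k$, let $\bar v=\mathbb E_kv=\mathbb E_ky-\tilde x_k$. Averaging the monotonicity inequality over two independent pairs gives $\mathbb E_k\langle y,v\rangle\ge\langle\mathbb E_ky,\bar v\rangle$, that is, $V_k\ge\|\bar v\|^2$.

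For $r>0$ write $\tilde x_k=p+rw$ with $w\in Bp$. The inequality $\mathbb E_k\langle y-p,v-w\rangle\ge0$ becomes

$$V_k\ge r\|w\|^2+(1-r)\langle\bar v,w\rangle.\tag{7}$$

The choice $r=1$ shows that $\|\tilde x_k-J_1\tilde x_k\|^2\le V_k$.

Now choose $r=r_k$, $\alpha=\alpha_k$ and $\theta=\alpha r/(1+r)\in[0,1]$. Give weight $1-\theta$ to the old measure and weight $\theta$ to $(p,w)$. Then $\mathbb E_{k+1}(y-v)=\tilde x_k-\alpha rw=\tilde x_{k+1}$, and

$$V_{k+1}=(1-\theta)\big(V_k+\alpha r\langle\bar v,w\rangle\big)+\theta(\alpha-1)r\|w\|^2.$$

Using (7), we obtain

$$\begin{aligned}V_{k+1}-V_k&=\theta\big[-V_k+(1+r-\alpha r)\langle\bar v,w\rangle+(\alpha-1)r\|w\|^2\big]\\&\le\theta(2-\alpha)r\big(\langle\bar v,w\rangle-\|w\|^2\big)\le\tfrac14\delta_kr_k^2\|\bar v\|^2\le\tfrac14\delta_kr_k^2V_k.\end{aligned}$$

Hence $V_n\le e^{D/4}V_m$, which proves (6). □

## 3. Weak Convergence Theorem

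Put $s_m=\max_{k\le m}r_k$ and, for $m\le n$,

$$\Delta(m,n):=\frac1{s_m^2}\sum_{k=0}^{m-1}\delta_kr_k^2+\sum_{k=m}^n\delta_k.\tag{8}$$

**Theorem 5.** *The parameters are admissible provided that*

(C1) *$\inf_nr_n>0$;*

(C2) *$\sum_n\delta_n=\infty$;*

(C3) *there is $K>0$ such that $\Delta(m,n)\ge1/K$ whenever $\sum_{k=m}^n\alpha_k\ge K$.*

*Proof.* Let $x_{m_j}\rightharpoonup x$. By Lemma 3 it is enough to show that $x\in\Omega$. By (C2) there is a least $n_j\ge m_j$ with $\sum_{k=m_j}^{n_j}\alpha_k\ge K$, and this sum is at most $K+2$. After passing to a subsequence, a fixed one of the two terms of $\Delta(m_j,n_j)$ is at least $c:=1/(2K)$ for all $j$.

*Case 1: the first term is at least $c$.* Write $t_j=s_{m_j}$. Let $l_j<m_j$ be the largest index with

$$\sum_{k=l_j}^{m_j-1}\delta_kr_k^2/t_j^2\ge c/2.$$

This sum is at most $1+c/2$. Also $l_j\to\infty$: this follows from (C1) and (C2) if $(r_n)$ is bounded, and from $t_j\to\infty$ otherwise. By Lemma 1(ii) and (5),

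$$\sum_{k=l_j}^{m_j-1}\frac{\delta_kr_k^2}{t_j^2}\|x_k-J_{t_j}x_k\|^2\le\sum_{k\ge l_j}\delta_k\|d_k\|^2\to0.$$

So there are $k_j\in[l_j,m_j)$ with $x_{k_j}-J_{t_j}x_{k_j}\to0$. Lemma 4 gives $x_{m_j}-J_{t_j}x_{m_j}\to0$, and $x\in\Omega$ by Lemma 1(iii).

*Case 2: the second term is at least $c$.* By (5) there are $k_j\in[m_j,n_j]$ with $d_{k_j}\to0$. Passing to a subsequence, we have $x_{k_j}\rightharpoonup z\in\Omega$. We claim that

$$i_j\to\infty,\quad\alpha_{i_j}\ge1,\quad x_{i_j+1}\rightharpoonup z\quad\Longrightarrow\quad x_{i_j}\rightharpoonup z.\tag{9}$$

If not, then $d_i\rightharpoonup d\ne0$ as $i$ runs through some subsequence of $(i_j)$. Along it, (5) gives $\alpha_i\to2$ and $\langle y_i-z,d_i\rangle\to0$. Hence $y_i=x_{i+1}-e_i+(\alpha_i-1)d_i\rightharpoonup z+d$. With $i,k$ in this subsequence,

$$\lim_i\lim_k\langle y_i-y_k,d_i\rangle=\lim_i\lim_k\langle y_k-y_i,d_k\rangle=-\|d\|^2.$$

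Both inner products are therefore negative for some $i,k$. This contradicts $\langle y_i-y_k,d_i/r_i-d_k/r_k\rangle\ge0$ and proves (9).

At most $K+2$ indices $k\in[m_j,k_j)$ have $\alpha_k\ge1$, and we may assume that their number does not depend on $j$. By the Cauchy-Schwarz inequality, the other steps in this interval have total length at most

$$\Big((K+2)\sum_{k\ge m_j}\delta_k\|d_k\|^2\Big)^{1/2}+\sum_{k\ge m_j}\|e_k\|\to0.$$

Going backwards from $k_j$ to $m_j$ and using (9) finitely many times, we get $x=z\in\Omega$. □

## 4. Counterexamples and Exact Conditions

The following is the main result of the paper.

**Theorem 6.** *Assume that there are intervals $[m_j,n_j]$ for which, as $j\to\infty$,*

(D1) *$R_j:=\min_{m_j\le k\le n_j}r_k\to\infty$;*

(D2) *$\sum_{k=m_j}^{n_j}\alpha_k\to\infty$;*

(D3) *$D_j:=\sum_{k=0}^{n_j}\delta_k\min\{1,r_k/R_j\}^2\to0$.*

*Then there are a maximal monotone operator $B$ on $\ell^2$ with $0\in B0$ and a point $x_0$ such that the sequence (3), with $e_n=0$, does not converge weakly.*

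As in Genel and Lindenstrauss [14], we prescribe an orbit and then extend the operator. Our orbit is made of finite blocks. In each block, its component in a fixed plane $E=\mathbb R^2$ grows to a fixed size and returns to zero. This motion alone would violate monotonicity. We compensate for each of its steps by a wave that leaves a half-line at that step.

The energy of the departing waves is kept in one scalar coordinate and reused in the next block. This coordinate plays a role similar to that of the homogenizing variable of Andersen and Ye [15].

The *entry point* of a pair $(y_i,v_i)$ at step $i$ is $y_i+r_iv_i$, and its *exit point* is $y_i+(1-\alpha_i)r_iv_i$. If $v_i\in By_i$, the error-free step $i$ maps the first point to the second. When $\alpha_i=2$, the pair with entry point $\xi$ and exit point $\xi'$ is

$$(\eta,\nu)=\Big(\frac{\xi+\xi'}2,\frac{\xi-\xi'}{2r_i}\Big),\qquad\text{and}\qquad4r_i\langle\eta,\nu\rangle=\|\xi\|^2-\|\xi'\|^2.\tag{10}$$

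A finite list of pairs *leads from $p$ to $q$ with defect at most $\varepsilon$* if the following distances add up to at most $\varepsilon$: from $p$ to the first entry point, from each exit point to the next entry point, and from the last exit point to $q$.

*Definition 7.* Let $\mathscr G$ be a separable Hilbert space. A *block* is a finite monotone list of pairs $(y_i,v_i)$ in $E\oplus\mathscr G$, with two points $p,q\in\mathscr G$ of norm $\sqrt5$, such that for all $i$,

$$\langle y_i,v_i\rangle>0,\quad\|y_i\|\le3,\quad\langle y_i,p\rangle\ge0,\quad\langle v_i,q\rangle\le0,\quad\langle p,q\rangle\ge0.\tag{11}$$

Its *size* is the largest of the numbers $\|P_Ey_i\|$ and $\|v_i\|$.

**Lemma 8.** *Consider a sequence of blocks with end points $p_j,q_j$. Suppose that the size of each block is at most*

$$\frac{\langle y,v\rangle}{2(\|v\|+3)}\tag{12}$$

*for every pair $(y,v)$ of every earlier block. Then the blocks can be placed in $E\oplus\ell^2$, by linear isometries fixing $E$, so that $q_j=p_{j+1}$ and*

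$$\max\{\langle y',v\rangle,\langle y,v'\rangle\}\le\tfrac12\langle y,v\rangle\tag{13}$$

*whenever $(y',v')$ belongs to a later block than $(y,v)$. In particular, all the pairs together with $(0,0)$ form a monotone set.*

*Proof.* Embed the spaces $\mathscr G_j$ successively, so that $p_{j+1}=q_j$ and the orthogonal complement of $p_{j+1}$ in $\mathscr G_{j+1}$ is orthogonal to $\mathscr G_1,\dots,\mathscr G_j$.

Let $(y,v)$ lie in block $j$. Then $\langle p_k,v\rangle\le0$ for all $k>j$. For $k=j+1$ this is part of (11). It passes from $k$ to $k+1$ because $p_{k+1}=q_k$ is a nonnegative multiple of $p_k$ plus a vector orthogonal to $v$.

If $(y',v')$ lies in block $k>j$, then $y'-P_Ey'$ has the same form. Hence $\langle y',v\rangle\le\|P_Ey'\|\|v\|$. Also $\langle y,v'\rangle\le3\|v'\|$, so (13) follows from (12). Finally, (13) gives $\langle y-y',v-v'\rangle\ge\langle y',v'\rangle>0$. □

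Next we construct the waves. Let $X=L^2(-\infty,0)$. For $g$ in the Sobolev space $H^1(-\infty,0)$ we have

$$\langle g,g'\rangle=\tfrac12g(0)^2.\tag{14}$$

**Lemma 9.** *For each $\varepsilon\in(0,1)$ there are $\rho\in(0,1)$ and $M>0$ with the following property. Suppose that $l\le k$, $\alpha_k=2$, and*

$$\sum_{i=l}^{k-1}\delta_i\min\{1,r_i/r_k\}^2\le\rho,\qquad(2-\alpha_i)\min\{1,r_i/r_k\}\le\rho\quad(l\le i<k).\tag{15}$$

*Then there are $g_l,\dots,g_k\in H^1(-\infty,0)$ such that, with norms taken in $X$:*

(i) *$0<\|g_i\|\le1$ and $\|g_i'\|\le M/r_k$;*

(ii) *$g_k(0)=(2r_k)^{-1/2}$, and $|g_i(0)|\le g_k(0)/4$ for $i<k$;*

(iii) *the pairs $(g_i,g_i')$ lead from a unit vector to $0$ with defect at most $\varepsilon$.*

*Proof.* A unitary dilation of $X$ reduces the statement to $r_k=1$. Let $\varphi(t)=\sqrt2e^t$ and $g_k=\varphi/2$. The pair $(g_k,g_k')$ has entry point $\varphi$ and exit point $0$. Choose a unit vector $\psi\in C_c^\infty(-\infty,0)$ with $\|\psi-\varphi\|\le\varepsilon/3$, and extend it by zero to $\mathbb R$. The constants $\rho$ and $M$ will depend only on $\psi$ and $\varepsilon$.

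On $L^2(\mathbb R)$ define $Q_i=(I+r_i\,d/dt)^{-1}$ and $T_i=(1-\alpha_i)I+\alpha_iQ_i$. Explicitly,

$$Q_ih(t)=\int_0^\infty e^{-u}h(t-r_iu)\,du.$$

These operators preserve the property of vanishing on $(-\infty,0)$, and their adjoints preserve the property of vanishing on $(0,\infty)$. All of them are Fourier multipliers of modulus at most one, and

$$\widehat T_i(\omega)=\frac{1+\mathrm i(1-\alpha_i)r_i\omega}{1+\mathrm ir_i\omega},\qquad|\widehat T_i(\omega)|^2=1-\frac{\delta_ir_i^2\omega^2}{1+r_i^2\omega^2}.$$

By (15), the products $\Pi_i=\prod_{l\le j<i}|\widehat T_j|^2$ satisfy

$$0\le1-\Pi_i(\omega)\le\rho(1+\omega^2)\qquad(l\le i\le k).\tag{16}$$

Put $h_l=T_l^*\cdots T_{k-1}^*\psi$. For $l\le i<k$, put $h_{i+1}=T_ih_i$ and let $g_i$ be the restriction of $Q_ih_i$ to $(-\infty,0)$. The entry and exit points of $(g_i,g_i')$ are the restrictions of $h_i$ and $h_{i+1}$.

Since $\widehat h_k=\Pi_k\widehat\psi$, inequality (16) gives $\|h_k-\psi\|\le\rho\|\psi-\psi''\|\le\varepsilon/3$ for small $\rho$. The function $h_l$ vanishes on $(0,\infty)$, and $1\ge\|h_l\|\ge\|h_k\|\ge1-\varepsilon/3$. Thus (iii) holds with the unit vector $h_l/\|h_l\|$.

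The upper bounds in (i) hold with $M=\max\{1,\|\psi'\|\}$. If $g_i=0$ for some $i<k$, then $h_i$, and hence $h_k$, vanishes on $(-\infty,0)$. This contradicts $\|h_k-\psi\|<1$.

It remains to prove (ii) for $i<k$. The continuous function $\zeta_i=Q_i^*T_{i+1}^*\cdots T_{k-1}^*\psi$ vanishes at $0$. The Fourier transform of $Q_ih_i$ is $\chi_i\widehat\zeta_i$, where

$$\chi_i(\omega)=\Pi_i(\omega)\,\frac{1+\mathrm i(\alpha_i-1)r_i\omega}{1+\mathrm ir_i\omega}.$$

The fraction differs from $1$ by at most $(2-\alpha_i)\min\{1,r_i|\omega|\}\le\rho(1+\omega^2)$. Together with (16), this gives $|\chi_i-1|\le2\rho(1+\omega^2)$. By Fourier inversion,

$$|g_i(0)|=|g_i(0)-\zeta_i(0)|\le\frac\rho\pi\int_{\mathbb R}(1+\omega^2)|\widehat\psi(\omega)|\,d\omega,$$

which is at most $g_k(0)/4$ for small $\rho$. □

**Lemma 10.** *For each integer $N\ge1$ and $\varepsilon\in(0,1)$ there are $\rho\in(0,1)$ and $M>0$ with the following property. Let $S\subseteq[l,n]$ consist of $N$ indices, including $n$. Suppose that each $k\in S$ satisfies $\alpha_k=2$ and (15). Let $\eta_i,\nu_i\in E$ vanish for $i\notin S$ and satisfy*

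$$\|\eta_i\|\le\frac1{6N},\qquad\|r_i\nu_i\|\le\frac16,\qquad\sum_{i\in S}r_i\langle\eta_i,\nu_i\rangle=0.\tag{17}$$

*Then there is a block $(y_i,v_i)_{l\le i\le n}$ with $E$-components $(\eta_i,\nu_i)$ and with $\|v_i\|\le M/\min_{k\in S}r_k$, whose $\mathscr G$-components lead from $p$ to $q$ with defect at most $\varepsilon$.*

*Proof.* Put $\beta_i=1/(4Nr_i)$ for $i\in S$ and $\beta_i=0$ otherwise. By (17),

$$|\langle\eta_i,\nu_k\rangle|\le\beta_k/9\qquad\text{for all }i,k.\tag{18}$$

We first define the scalar coordinate. Let $c_l=2$ and define $c_{i+1}>0$ by

$$c_{i+1}^2=c_i^2+4r_i\big(\beta_i+\langle\eta_i,\nu_i\rangle\big).$$

By (17) and (18), the $c_i$ are nondecreasing and $c_{n+1}=\sqrt5$. Set $\sigma_i=(c_i+c_{i+1})/2$ and $\tau_i=(c_{i+1}-c_i)/(2r_i)$. The pairs $(\sigma_i,-\tau_i)$ lead from $2$ to $\sqrt5$ with no defect, and

$$2\le\sigma_i\le\sqrt5,\qquad\langle\eta_i,\nu_i\rangle-\sigma_i\tau_i=-\beta_i,\qquad\beta_i/3\le\tau_i\le\beta_i.\tag{19}$$

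For each $k\in S$, apply Lemma 9 with $\varepsilon/(2N)$ to obtain functions $g_i^k$. Put $g_i^k=0$ for $i>k$, and let $w_i=N^{-1/2}(g_i^k)_{k\in S}\in X^S$. Then $\|w_i\|\le1$, and $w_i\neq0$ because $n\in S$. By (14) and Lemma 9(ii),

$$\langle w_i,w_i'\rangle\ge\beta_i,\qquad\langle w_i-w_k,w_i'-w_k'\rangle\ge\tfrac9{16}(\beta_i+\beta_k)\quad(i\ne k).\tag{20}$$

Indeed, every coordinate contributes a nonnegative amount. If $k\in S$, coordinate $k$ contributes at least $\frac9{16}\beta_k$ to the second product, and likewise for $i$.

Let $\mathscr G=X^S\oplus\mathbb R$ and, for a small $\gamma>0$, define

$$y_i=(\eta_i,w_i,\sigma_i),\qquad v_i=(\nu_i,\,w_i'+\gamma w_i,\,-\tau_i).\tag{21}$$

By (19) and (20), $\langle y_i,v_i\rangle\ge\gamma\|w_i\|^2>0$. Since $|\sigma_i-\sigma_k|\le\sqrt5-2<1/4$, relations (18)–(20) give, for $i\neq k$,

$$\langle y_i-y_k,v_i-v_k\rangle\ge\Big(\frac9{16}-\frac29-\frac14\Big)(\beta_i+\beta_k)\ge0.$$

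Let $w\in X^S$ be $N^{-1/2}$ times the family of unit vectors from Lemma 9(iii). Put $p=(0,w,2)$ and $q=(0,0,\sqrt5)$. Then $\|y_i\|\le3$, $\langle y_i,p\rangle\ge3$, $\langle v_i,q\rangle\le0$ and $\langle p,q\rangle>0$, so we have a block.

The defect of the $\mathscr G$-components is at most $\varepsilon/2+2\gamma\sum_ir_i$, which is at most $\varepsilon$ for small $\gamma$. If also $\gamma\le1/\min_{k\in S}r_k$, the bound on $\|v_i\|$ holds with the constant of Lemma 9 increased by $2$. □

*Proof of Theorem 6.* We build blocks one after another, changing the relaxations slightly as we go. Assign to the blocks positive tolerances with sum $1/100$. Suppose that the indices below $l$ have been treated, and let $\varepsilon$ be the next tolerance.

Choose a multiple $N$ of $4$ so large that $1/(6N)$ is below all the numbers (12) from earlier blocks. Take $\rho$ and $M$ from Lemma 10. By (D1)–(D3), one of the given intervals $[m,n]$, with associated numbers $R$ and $D$, satisfies

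$$m\ge l,\qquad\sum_{k=m}^n\alpha_k\ge2N+1,\qquad D\le\varepsilon\rho^2/5,$$

and has $M/R$ below all those numbers (12).

The relaxations smaller than $1$ in $[m,n]$ add up to at most $D$. So at least $N$ indices of $[m,n]$ have $\alpha_k\ge1$. Let $S$ consist of the first $N$ of them. On $[l,\max S]$ make two changes:

- replace $\alpha_k$ by $2$ for $k\in S$;
- replace $\alpha_i$ by $0$ if $\alpha_i<1$ and $r_i>\rho R/2$.

The total change is at most $D+4D/\rho^2\le\varepsilon$. The steps of the second kind now do nothing, and we delete them from the list. The set $S$ then consists of the last $N$ remaining steps.

Condition (15) holds for each $k\in S$. Indeed, $r_k\ge R$, so the sum in (15) is at most $D\le\rho$. If a remaining step has $\alpha_i<1$, then $r_i/r_k\le\rho/2$. If it has $\alpha_i\ge1$, then $(2-\alpha_i)^2\le\delta_i$, so the second expression in (15) is at most $\sqrt D\le\rho$.

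Fix a unit vector $u\in E$, the same for all blocks, and set

$$\xi_t=(-1)^t\,\frac{\min\{t,N-t\}}{3N}\,u\qquad(0\le t\le N).\tag{22}$$

To the $t$-th step of $S$ assign the pair (10) with entry point $\xi_{t-1}$ and exit point $\xi_t$. These pairs satisfy (17). Lemma 10 gives a block that meets the size requirement of Lemma 8. Its $E$-components lead from $0$ to $0$ with no defect, so the whole block leads from $p$ to $q$ with defect at most $\varepsilon$. We continue with $l=\max S+1$.

Join the blocks by Lemma 8. Let $B$ be a maximal monotone operator whose graph contains all their pairs and $(0,0)$, and let $x_0=p_1$. By nonexpansiveness, the error-free sequence $(\tilde x_n)$ with the modified relaxations $\tilde\alpha_n$ stays within $1/100$ of the corresponding entry points.

Since $0\in B0$, we have $\|\tilde x_n-J_{r_n}\tilde x_n\|\le\|\tilde x_n\|\le\sqrt5$. Therefore the sequence with the original relaxations satisfies

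$$\|x_{n+1}-\tilde x_{n+1}\|\le\|x_n-\tilde x_n\|+\sqrt5\,|\alpha_n-\tilde\alpha_n|.$$

It thus stays within $(1+\sqrt5)/100<1/24$ of the entry points. Each block has an entry point with $E$-component $0$ and one with $E$-component $\xi_{N/2}=u/6$. Hence $\langle x_n,u\rangle\le1/24$ infinitely often and $\langle x_n,u\rangle\ge1/8$ infinitely often. □

One might hope to recover convergence by reporting $J_{r_n}x_n$ instead of $x_n$. This can also fail when large and small steps are mixed.

**Theorem 11.** *There are $\alpha_n\in\{1,2\}$ and $r_n\ge1$, with $\alpha_n=r_n=1$ infinitely often, a maximal monotone $B$ on $\ell^2$ with $0\in B0$, and an error-free sequence (3), such that neither $(x_n)$ nor $(J_{r_n}x_n)$ converges weakly and $\limsup_n\|x_n-J_{r_n}x_n\|/r_n>0$.*

*Proof.* Each block uses the following parameters $(\alpha,r)$, in order: one step $(1,1)$, then $N/2$ steps $(2,R)$, one middle step $(2,1)$, and $N/2$ further steps $(2,R)$. Let $S$ consist of the steps $(2,R)$. For each block choose first a multiple $N$ of $4$, and then $R\ge4N$, so large that (15) and the size requirement of Lemma 8 hold. Use the same tolerances as before.

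Fix orthogonal vectors $a,b\in E$ of norm $1/24$, and put

$$\xi_t^\pm=(-1)^t\frac{2t}N(a\pm b)-\frac2N\big(1-(-1)^t\big)b\qquad(0\le t\le N/2).$$

Using (10), let the first half of $S$ traverse $(\xi_t^+)$ from $0$ to $a+b$. Let the second half traverse $(\xi_t^-)$ backwards from $a-b$ to $0$. Each resulting $\eta_k$ has the form $(\pm(a\pm b)-2b)/N$, and $\|\xi^\pm_t\|\le1/6$. Since $\|a+b\|=\|a-b\|$, condition (17) holds. Moreover, for $k\in S$,

$$\langle\eta_k,b\rangle+\langle a,\nu_k\rangle\le-\frac{\|b\|^2}N+\frac{\|a\|}{6R}\le0.\tag{23}$$

Apply Lemmas 10 and 8, and then add $(a,b)$ to the middle pair of every block. The monotonicity product of two middle pairs does not change. The product of a middle pair with any other pair, whose $E$-components are $(\eta,\nu)$, changes by $-\langle\eta,b\rangle-\langle a,\nu\rangle$. This is nonnegative, by (23) or because $\eta=\nu=0$. So the set, including $(0,0)$, is still monotone. Extend it to a maximal monotone $B$.

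The middle step now takes the $E$-component from $a+b$ to $a-b$, so the total defect is at most $1/100$. Start at $x_0=p_1$. At the first step of each block, the $E$-components of $x_n$ and $J_{r_n}x_n$ are within $1/100$ of $0$. At the middle step, the $E$-components of $x_n$, $J_1x_n$ and $x_n-J_1x_n$ are within $1/100$ of $a+b$, $a$ and $b$, respectively. All assertions follow. □

For almost increasing steps, Theorems 5 and 6 leave no gap.

**Theorem 12.** *Let $(r_n)$ be almost increasing. Then $(\alpha_n,r_n)$ is admissible if and only if (C2) and (C3) hold. If (C2) holds and (C3) fails, the conclusion of Theorem 6 holds.*

*Proof.* Condition (C1) is automatic, so sufficiency is Theorem 5.

Suppose that (C2) fails. Let $B$ be the normal cone of $\{0\}$ in $\mathbb R$, so that $\Omega=\{0\}$ and $x_{n+1}=(1-\alpha_n)x_n+e_n$. Choose $m\ge1$ with $\delta_n<1$ for $n\ge m$, and use a single error to make $x_m=1$. Then $x_n^2\to\prod_{k\ge m}(1-\delta_k)>0$, so the parameters are not admissible.

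Suppose that (C2) holds and (C3) fails. There are intervals with $\sum_{k=m_j}^{n_j}\alpha_k\ge j$ and $\Delta(m_j,n_j)<1/j$. As $s_{m_j}\le\Lambda R_j$, we get $D_j\le\Lambda^2/j$. This proves (D2) and (D3). Fix $k$ with $\delta_k>0$. Since $n_j\to\infty$, condition (D3) forces $\min\{1,r_k/R_j\}\to0$, which is (D1). □

The next corollary answers the question raised by (2).

**Corollary 13.** *Let $\inf_nr_n>0$. Then $(\alpha_n,r_n)$ is admissible for every $(\alpha_n)\subseteq[0,2]$ satisfying (C2) if and only if $(r_n)$ is bounded. If $r_n\to\infty$, there is an error-free counterexample satisfying (C2) with $1<\alpha_n<2$ and $\alpha_n\to2$.*

*Consequently, for given $\epsilon_n\ge0$, conditions (C1), (C2) and $|r_{n+1}-r_n|\le\epsilon_n$ imply admissibility if and only if $\sum_n\epsilon_n<\infty$.*

*Proof.* For bounded steps, $\Delta(m,n)\ge(\inf_kr_k/\sup_kr_k)^2\sum_{k\le n}\delta_k$. Since $\sum_{k=m}^n\alpha_k\ge K$ forces $n+1\ge K/2$, condition (C2) implies (C3).

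Let $r_n\to\infty$. Choose $m_j>n_{j-1}+1$ and $n_j=m_j+j$ successively, so that $\sum_{i<j}r_{n_i+1}^2\le R_j^2/j$. Put $\delta_{n_j+1}=1/(j+1)$ for $j\geq1$, put $\delta_n=2^{-n-1}$ at all other indices, and let $\alpha_n=1+\sqrt{1-\delta_n}$. Then (C2), (D1) and (D2) hold. The exceptional indices contribute at most $1/j$ to $D_j$, and the contribution of the others tends to zero by dominated convergence. So Theorem 6 applies.

For a general unbounded sequence, do this along a subsequence tending to infinity and put $\alpha_n=0$ elsewhere. For the last assertion, summable increments give bounded steps, while in the nonsummable case we take $r_n=1+\sum_{k<n}\epsilon_k$. □

We can also determine how far the assumption of Eckstein and Bertsekas on the relaxations can be weakened.

**Corollary 14.** *A sequence $(\alpha_n)\subseteq[0,2]$ is admissible with every $(r_n)$ satisfying (C1) if and only if $\sum_n\alpha_n=\infty$ and, for some $K>0$ and all $m\le n$,*

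$$\sum_{k=m}^n\alpha_k\ge K\quad\Longrightarrow\quad\sum_{k=m}^n\delta_k\ge1/K.\tag{24}$$

*In particular, no sequence with $\alpha_n\to2$ has this property.*

*Proof.* The two conditions imply (C2) and (C3). Conversely, (C2) is necessary by Theorem 12, and it gives $\sum_n\alpha_n=\infty$.

If (24) fails for every $K$, there are intervals $[m_j,n_j]$ satisfying (D2) with $\sum_{k=m_j}^{n_j}\delta_k\to0$. By (C2), $m_j\to\infty$, so we may assume that $n_j<m_{j+1}$. Let $r_n=R_0=1$ for $n<m_1$ and $r_n=R_j$ on $[m_j,m_{j+1})$, where $R_j$ increases so fast that $m_jR_{j-1}^2/R_j^2\to0$. Then Theorem 6 applies. □

**Corollary 15.** *Let $\alpha_n\to2$ and let $(r_n)$ be almost increasing. The parameters are admissible if and only if*

$$\sum_n\delta_n=\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac1{r_n^2}\sum_{k<n}\delta_kr_k^2>0.\tag{25}$$

*Proof.* Note that $r_m\le s_m\le\Lambda r_m$. If (25) holds, its second part gives (C3) for all large $m$, and its first part gives (C3) for the remaining finitely many $m$. If the lower limit is zero, then $\delta_n\to0$ yields $\liminf_m\Delta(m,m+j)=0$ for every $j$, so (C3) fails. Now apply Theorem 12. □

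For the parameters (4), the quotient in (25) is asymptotic to $n^{1-\mu-\lambda}/\lambda$, by the Stolz-Cesàro theorem. This gives the threshold $\mu+\lambda\le1$ stated in the Introduction.

*Remark 16.* In finite dimensions (C1) and (C2) suffice. Indeed, (5) gives a cluster point $z\in\Omega$, and $\lim_n\|x_n-z\|$ exists. So no finite-dimensional example can detect (C3). For step sizes that are not almost increasing, Theorems 5 and 6 remain valid, but we do not claim that they cover all cases.

## 5. Application

Let $f$ be a proper lower semicontinuous convex function that has a minimizer, and take $B=\partial f$. Then (3) is the relaxed proximal minimization method. Faster growth of the steps is allowed here, but there is still a limit.

**Theorem 17.** (i) *Assume (C1), (C2), $\liminf_n\alpha_n>0$, $\sup_nr_{n+1}/r_n<\infty$ and $\sum_n\|e_n\|<\infty$. Then the sequence (3) converges weakly to a minimizer of $f$.*

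(ii) *Assume that $\alpha_n\to2$ and $r_{n+1}/r_n\to\infty$. Then there are a Lipschitz convex function $f$ on $\ell^2$, minimized at $0$, and an error-free sequence (3) that does not converge weakly.*

*Proof.* (i) We may assume that $\min f=f(z)=0$. Then $r_nf(y_n)\le\langle y_n-z,d_n\rangle$, so (5) and the hypotheses give $\sum_nr_{n+1}f(y_n)<\infty$. The point $y_{n+1}$ minimizes $2r_{n+1}f+\|\cdot-x_{n+1}\|^2$. Comparison with $y_n$ gives

$$\|d_{n+1}\|^2\le\|x_{n+1}-y_n\|^2+2r_{n+1}f(y_n)\le(\|d_n\|+\|e_n\|)^2+2r_{n+1}f(y_n).$$

Hence $\|d_n\|$ converges, and its limit is $0$ by (5) and (C2). Lemmas 1(iii) and 3 finish the proof.

(ii) We repeat the proof of Theorem 6 with scalars in place of the waves. Given $l$, $N$ and $\varepsilon$, let $S$ consist of $N$ consecutive indices, far enough out that $\sum_{k\in S}(2-\alpha_k)\le\varepsilon$. Replace these $\alpha_k$ by $2$. No steps are deleted. Define $\eta_i,\nu_i$ from (22), and $\beta_i,\sigma_i,\tau_i$ as in Lemma 10.

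For $k\in S$ and $l\le i<k$ write $\rho_i=r_i/r_k$. If $S$ is far enough out, then $\alpha_{k-1}\ge1$, $\rho_i\le\rho_{k-1}$, and $\sum_i\rho_i$ is as small as we please. Define real numbers by

$$h_k=1,\qquad h_{i+1}=\Big(1-\frac{\alpha_i\rho_i}{1+\rho_i}\Big)h_i,\qquad g_i^k=\frac{h_i}{1+\rho_i}\quad(l\le i<k).$$

Put $g_k^k=1/2$ and $g_i^k=0$ for $i>k$. For $i<k$ we have $h_i\ge h_{k-1}\ge1+\rho_{k-1}\ge1+\rho_i$. Therefore

$$1\le g_i^k\le h_l\le\Big(1-2\sum_j\rho_j\Big)^{-1}.\tag{26}$$

The pairs $(g_i^k,g_i^k/r_k)$ lead from $1$ to $0$ with defect $h_l-1$, which is arbitrarily small.

Let $w_i=N^{-1/2}(g_i^k)_{k\in S}\in\mathbb R^S$ and $L=\operatorname{diag}(1/r_k)_{k\in S}$. Since $|g_i^k-g_k^k|\ge1/2$ for $i\ne k$,

$$\langle w_i,Lw_i\rangle\ge\beta_i,\qquad\langle w_i-w_k,L(w_i-w_k)\rangle\ge\beta_i+\beta_k\quad(i\ne k).\tag{27}$$

Define $(y_i,v_i)$ by (21), with $Lw_i$ in place of $w_i'$, and define $p,q$ as before with $w=N^{-1/2}(1,\dots,1)$. By (19), (26) and (27), conditions (11) hold when $S$ is far enough out. The defect and $\max_i\|v_i\|$ are arbitrarily small when, in addition, $\gamma$ is small. For $i\ne k$, the symmetry of $L$ and (19) give

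$$\begin{aligned}\langle y_i,v_i\rangle+\langle y_k,v_k\rangle-2\langle y_i,v_k\rangle={}&\langle w_i-w_k,(L+\gamma I)(w_i-w_k)\rangle-\beta_i-\beta_k\\&+2\big(\sigma_i\tau_k-\langle\eta_i,\nu_k\rangle\big).\end{aligned}$$

This is nonnegative by (18), (19) and (27). Adding the same inequality with $i$ and $k$ exchanged shows that the list is monotone, so it is a block.

Choose such blocks successively and join them by Lemma 8. Let $\Gamma$ be the set of all their pairs together with $(0,0)$. By the last inequality and (13),

$$2\langle y,v'\rangle\le\langle y,v\rangle+\langle y',v'\rangle\qquad\text{for all }(y,v),(y',v')\in\Gamma.\tag{28}$$

As usual in convex interpolation, define

$$f(x)=\sup_{(y,v)\in\Gamma}\Big(\langle x,v\rangle-\tfrac12\langle y,v\rangle\Big).$$

The vectors $v$ are bounded by (12), so $f$ is convex and Lipschitz. Also $f\ge0=f(0)$. By (28), the supremum defining $f(y)$ is attained at $(y,v)$, so $v\in\partial f(y)$ for every $(y,v)\in\Gamma$. The final part of the proof of Theorem 6 now applies with $B=\partial f$. □

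**Corollary 18.** *Assume (C1), (C2), $\alpha_n\to2$ and $r_{n+1}/r_n\to\lambda\in[1,\infty]$. With summable errors, the sequence (3) converges weakly for all such convex minimization problems if and only if $\lambda<\infty$. For general maximal monotone operators, admissibility fails as soon as $\lambda>1$.*

*Proof.* The first assertion is Theorem 17. If $\lambda>1$, then $(r_n)$ is almost increasing, $r_n\to\infty$, and $\sum_{k<n}r_k^2=O(r_n^2)$. Since $\delta_k\to0$, the lower limit in (25) is zero. □

## References

[1] P. L. Combettes, "Solving monotone inclusions via compositions of nonexpansive averaged operators," *Optimization*, vol. 53, pp. 475–504, 2004.

[2] H. Jiao and F. Wang, "On an iterative method for finding a zero to the sum of two maximal monotone operators," *Journal of Applied Mathematics*, vol. 2014, Article ID 414031, 2014.

[3] H. Brézis and P. L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

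[4] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[5] J. Eckstein and D. P. Bertsekas, "On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

[6] C. W. Groetsch, "A note on segmenting Mann iterates," *Journal of Mathematical Analysis and Applications*, vol. 40, pp. 369–372, 1972.

[7] P. L. Combettes, "The geometry of monotone operator splitting methods," *Acta Numerica*, vol. 33, pp. 487–632, 2024.

[8] H. Ouyang, "Linear convergence of generalized proximal point algorithms for monotone inclusion problems," arXiv:2203.10720, 2022.

[9] M. Santamaria, "Sharp convergence of extended Douglas-Rachford splitting with variable relaxation," arXiv:2611.29137, 2026.

[10] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

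[11] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, 1999.

[14] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[15] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming*, vol. 84, pp. 375–399, 1999.
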